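\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\renewcommand{\d}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax-optimal e-processes and rejection times\\ for monotonicity and unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a tuning-free test supermartingale for the hypothesis that a distribution on $\Z$ or $\R$ is monotone, or unimodal with a given mode. Suppose that the alternative has at most $k$ modes and KL distance $\Delta$ from the null, and that its log-optimal e-value has a bounded moment. Then the expected log-wealth after $n$ observations is within $O(1+(k\log(e+1/\Delta))^{2/3}(n\Delta)^{1/3})$ of the oracle value $n\Delta$, with no dependence on support or scale. We show that this order is minimax optimal jointly in $n$, $k$ and small $\Delta$, and we determine the minimax second-order term of the expected rejection time. The same construction has the optimal growth rate under every alternative, including when the mode is unknown.
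\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A sequential test of a null class $\mathcal P_0$ is a stopping time $\tau$ at which the null is rejected. It has level $\alpha$ and power one \citep{robbins} if, for i.i.d.\ observations,
\[
P(\tau<\infty)\le\alpha\quad\forall P\in\mathcal P_0,
\qquad
Q(\tau<\infty)=1\quad\forall Q\notin\mathcal P_0 .
\]
Such tests are commonly built from \emph{e-values}, nonnegative statistics with null expectation at most one, and \emph{e-processes}, which are e-values at all stopping times. One rejects when the e-process reaches $1/\alpha$. Power one does not say how long this takes. The benchmark is $\Delta=\inf_{P\in\mathcal P_0}\kl(Q\|P)$, since every $n$-observation e-value $M_n$ and every level-$\alpha$ test satisfy
\begin{equation}\label{eq:oracle}
\Exp_Q\log M_n\le n\Delta,\qquad \Delta\,\Exp_Q\tau\ge b:=\log(1/\alpha)
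\end{equation}
when $\Delta>0$; see e.g.\ \citet{agrawal}. We ask how close a single procedure can come to \eqref{eq:oracle} when the null is monotonicity or unimodality.

\citet[Theorems 2.3 and 2.4]{wang} give power-one test supermartingales for these nulls. For monotonicity on $\Z^{\ge0}$, the growth rate they state is
\[
\sup_m\frac{((f_Q(m+1)-f_Q(m))^+)^2}{2(f_Q(m)+f_Q(m+1))},
\]
where $f_Q$ is the mass function. This rate uses only two adjacent points. If $f_Q$ equals $(1-a)/N$ on the first half of $\{0,\dots,N-1\}$ and $(1+a)/N$ on the second half, it is $a^2/N$, whereas $\Delta\ge a^2/2$.

We construct one test supermartingale $W_n$ with the following properties. Here $L=\log(e+1/\Delta)$, and the first three items concern $k$-modal alternatives satisfying the moment condition of Definition~\ref{def:class}.
\begin{itemize}
\item \underline{(Finite-sample growth)} For all $n$,
\[
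\Exp_Q\log W_n\ge n\Delta-\log2-C\min\{n\Delta,\ (kL)^{2/3}(n\Delta)^{1/3}\}.
\]
\item \underline{(Rejection time)} For all $\alpha$, $\ \Delta\,\Exp_Q\tau\le b+C(kL)^{2/3}b^{1/3}+CkL$.
\item \underline{(Minimax optimality)} For small $\Delta$, no e-value has a worst-case loss of smaller order, apart from the $\log 2$. For $\alpha\le1/20$ the same holds for the rejection time of any test, if $b\ge kL$ or $2\le k\le\Delta^{-1/2}$.
\item \underline{(Arbitrary alternatives)} $n^{-1}\log W_n\to\Delta$ almost surely under every $Q$ on $\Z$ or $\R$. The infimum of $W_n$ over modes does the same for unimodality with unknown mode.
\end{itemize}

Recent general theory addresses the leading terms in \eqref{eq:oracle}. \citet[Theorem 7.2]{ram} give one e-process with growth rate $\Delta$ at every $Q$ where $\Delta$ is weakly lower semicontinuous. \citet[Section 5]{degenne} attain the optimal rate on any dominated class, hence on $\Z$; see also \citet{ramdas}. We therefore do not claim the existence of an asymptotically optimal e-process as new. Those theorems are limits at a fixed $Q$ and give no rate of convergence. Our main contribution is the first three items: nonasymptotic bounds with leading constant one and a remainder of sharp order, uniform over a class that is not totally bounded.

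The closest finite-sample result is due to \citet{hore}. They obtain $O(n^{1/3})$ cumulative KL risk for monotone densities on $[0,1]$ that are bounded above and away from zero, and use it to calibrate p-values. There the reference law is the known uniform distribution. Here the nearest null law is unknown, as are the location, scale and number of the violations. The exponent $1/3$ also appears in the coding of monotone sources \citep{shamir}. \citet{dds} test monotonicity of a $k$-modal law with $O(k/\varepsilon^2)$ samples regardless of the support, for a fixed sample size and a known total variation gap $\varepsilon$.

We borrow several tools. The log-optimal e-value, or numeraire, is developed by \citet{grunwald} and \citet{larsson}, and \citet{wang} identify it for monotonicity through the least concave majorant. Trading code length against approximation error follows \citet{barron}, and dyadic localization of monotone functions is familiar from isotonic regression \citep{chatterjee}. The lower bounds use staircase perturbations in the style of \citet{birge}, the mutual information method \citep{yang}, and the second moment method \citep{ingster}.

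\paragraph{Notations.}
Observations lie in $\Z$ or $\R$. On $\Z$, $\cN_\theta$ is the set of laws whose mass function is nondecreasing up to $\theta$ and nonincreasing from $\theta$ on. On $\R$, it is the set of laws with a nondecreasing density on $(-\infty,\theta)$, a nonincreasing density on $(\theta,\infty)$, and possibly an atom at $\theta$. Let $\Delta_\theta(Q)=\inf_{P\in\cN_\theta}\kl(Q\|P)$. Monotonicity is the case $\theta=0$ with nonnegative data, because conditioning $P$ on $[0,\infty)$ then does not increase $\kl(Q\|P)$.

We identify an integer law with the law of $X+U$, where $U$ is independent and uniform on $(0,1)$. Put $\theta^+=\theta+1$ on $\Z$ and $\theta^+=\theta$ on $\R$. In both cases null densities are nondecreasing on $(-\infty,\theta^+)$ and nonincreasing on $(\theta,\infty)$. Lebesgue measure is written $|\cdot|$. Constants $c,C>0$ depend at most on the parameters $\gamma,K$ of Definition~\ref{def:class}.

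\paragraph{Paper organization.}
Section~\ref{sec:construct} builds the process. Section~\ref{sec:main} gives the finite-sample bounds and their optimality. Section~\ref{sec:ext} treats arbitrary alternatives and unknown modes. Section~\ref{sec:misc} discusses the assumptions, and Appendix~\ref{sec:pf} contains the longer proofs.

\section{An e-process for monotonicity and unimodality on $\Z$ and $\R$}\label{sec:construct}

\subsection{Bets and blocks}

A \emph{right bet} on a bounded interval $I=(a,a')$ is a function $h\ge0$, equal to $1$ off $I$, with $\int_a^th\le t-a$ for all $t\in I$. A \emph{left bet} is its mirror image. A bet is \emph{$\theta$-admissible} if it is a right bet with $I\subseteq(\theta,\infty)$ or a left bet with $I\subseteq(-\infty,\theta^+)$.

A nonincreasing $p\ge0$ on $I$ is a mixture of indicators of intervals $(a,t)$, so a right bet satisfies $\int_Ihp\le\int_Ip$. Hence \emph{a product of $\theta$-admissible bets on disjoint intervals is an e-value for $\cN_\theta$}. The numeraire is such a product.

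\begin{lemma}\label{lem:blocks}
Let $Q$ be a law on $\Z$, or a law on $\R$ with a density off $\theta$. There are $P\in\cN_\theta$ and at most countably many disjoint bounded open intervals, called right and left \emph{blocks}, such that:
\begin{enumerate}
\item[(a)] right blocks lie in $(\theta,\infty)$ and left blocks lie in $(-\infty,\theta^+)$;
\item[(b)] $P=Q$ off the blocks, and on each block $B$, $P$ has constant density and $P(B)=Q(B)>0$;
\item[(c)] $Q((a,t])\le P((a,t])$ for $t$ in a right block $(a,a')$, and symmetrically for left blocks.
\end{enumerate}
The function $E^*$, equal to $\mathrm dQ/\mathrm dP$ on the blocks and to $1$ elsewhere, is an e-value for $\cN_\theta$. Moreover,
\[
\Delta_\theta(Q)=\sum_BD_B,\qquad D_B:=\int_B\log E^*\d Q\ge0 .
\]
\end{lemma}

For monotonicity this is the least concave majorant description of \citet[Sections 3.7 and 4.4]{wang}. Appendix~\ref{pf:blocks} gives a proof that also covers an integer mode.

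We approximate $E^*$ one block at a time. A \emph{shape} is a Borel function $g$ on $(0,1)$ bounded away from $0$ and $\infty$. Transport it affinely to $I=(a,a')$, and let $\hat g$ be the right derivative of the least concave majorant of $t\mapsto\int_a^tg$. Then $\hat g$ is nonincreasing, $\inf g\le\hat g\le\sup g$, and $\int_I\hat g=\int_Ig$.

On each maximal interval where the majorization is strict, $\hat g$ is constant, and the partial integrals of $g-\hat g$ are nonpositive and end at zero. Elsewhere $g=\hat g$ almost everywhere. So $h=g/\hat g$ on $I$ defines a right bet, the \emph{right bet with shape $g$}. Left bets with shape $g$ use the greatest convex minorant instead.

\begin{lemma}\label{lem:one}
Let $I$ be a subinterval of a block $B$, and let $h$ be the bet on $I$ with shape $g$ and the same side as $B$. Then
\[
\int\log h\d Q\ge\int_I(1+\log g)\d Q-\int_Ig\d P-\|g\|_\infty P(B\setminus I).
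\]
\end{lemma}
\begin{proof}
Take a right block and $I=(a,a')$. On $I$ we have $\log h\ge\log g+1-\hat g$. By (c), $Q((a,t])\le P((a,t])+P(B\setminus I)$ for $t\in I$. Integrating this over the level sets of $\hat g$ gives
\[
\int_I\hat g\d Q\le\int_I\hat g\d P+\|g\|_\infty P(B\setminus I).
\]
Finally, $\int_I\hat g\d P=\int_Ig\d P$ by (b).
\end{proof}

\subsection{Mixture with data-driven weights}

We first put a prior $\pi$ on shapes. Monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy at most $C/\varepsilon$ \citep[Theorem 2.7.5]{vdvw}. So for each integer $r\ge1$ we may fix a set $\mathbf G_r$ of at most $e^{Cr}$ Borel functions on $[0,1]$, including $0$, such that
\begin{equation}\label{eq:net}
\text{each monotone }u:[0,1]\to[-1,1]\text{ has some }\psi\in\mathbf G_r\text{ with }\psi\ge u,\ \|\psi-u\|_2\le1/r .
\end{equation}
With probability $1/2$, $\pi$ draws from a fixed law that charges every \emph{step shape}, meaning a shape with rational values that is constant on the cells $[i/N,(i+1)/N)$ for some $N$. Otherwise it draws as follows.
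\begin{enumerate}
\item Draw $J\ge1$ with probability $2^{-J}$ and $z\in\Z$ with probability $2^{-|z|}/3$. Set $H=2^J$ and $\nu=2^z$.
\item Starting from $[0,1)$, recursively halve each interval with probability $1/2$. This ends almost surely, with a finite partition into \emph{leaves}.
\item For each leaf $T$, draw $r_T\ge1$ with probability $2^{-r_T}$, and draw $\psi_T$ uniformly from $\mathbf G_{r_T}$. Transport $\psi_T$ to $T$ and set $u_T=r_T^{3/2}(\nu|T|)^{-1/2}\psi_T$. On $T$, let $\sqrt g$ be $1+u_T$ clipped to $[H^{-1/2},H^{1/2}]$.
\end{enumerate}
A shape of this second kind satisfies
\begin{equation}\label{eq:code}
\log\frac1{\pi(g)}\le C\Big(J+|z|+\sum_Tr_T\Big).
\end{equation}

A fixed prior on intervals would pay an unbounded price for location and scale, so we let the data set the weights. A \emph{grid interval} has the form $I=(2^si,2^s(i+v))$ with $s,i\in\Z$ and an integer $v\ge1$. Let $v(I)$ be the least possible $v$. Fix a probability $\kappa_0$ that charges every grid interval. Let $\operatorname{span}_N(I)$ be the diameter of $I\cap\{X_1,\dots,X_N\}$, or zero if this set is empty. For $N\ge1$ define
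\[
\kappa_N(I)=\frac{\kappa_0(I)}2+\frac{\operatorname{span}_N(I)}{8N\,v(I)^3\,|I|}.
\]

These weights sum to at most one. Indeed, $\operatorname{span}_N(I)$ is the sum of the gaps between consecutive order statistics inside $I$. A gap of length $d>0$ lies in at most $v$ intervals with given $(s,v)$, and only if $v2^s\ge d$. Its total contribution is therefore at most
\[
\frac1{8N}\sum_{v\ge1}v^{-2}\sum_{s:\,v2^s\ge d}\frac d{v2^s}\le\frac1{2N},
\]
and there are fewer than $N$ gaps.

\begin{definition}[The process $W_n(\theta)$]
A gambler starts with wealth $1$ and draws $m\ge0$ with probability $2^{-m-1}$. Independently for $l=1,\dots,m$, she draws a fair side, a shape from $\pi$, and an integer $t_l\ge1$ with probability $1/(t_l(t_l+1))$. After observation $mt_l$ she draws an interval from $\kappa_{mt_l}$, or none with the leftover probability. She opens the resulting bet if it is $\theta$-admissible and its interval is disjoint from those already in use, breaking ties by $l$. Each observation multiplies her wealth by the product of the previously opened bets.

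Let $W_n(\theta)$ be her wealth at time $n$, averaged over her draws with the data held fixed. On $\Z$ she observes $X_i+U_i$, and we also average over the $U_i$.
\end{definition}

Given her random seeds, her wealth is a product of predictably chosen e-values. Thus \emph{$W_n(\theta)$ is a nonnegative supermartingale with initial value $1$ under every $P\in\cN_\theta$}. The draw $m=0$ shows that $W_n(\theta)\ge1/2$.

The mixture keeps up with any fixed finite family of bets. A \emph{plan} consists of $m\ge0$ bets $h_l$, with shapes $g_l$ charged by $\pi$, on disjoint grid intervals $I_l$ with $Q(I_l)>0$. Write
\[
h=\prod_lh_l,\qquad\mu=\int\log h\d Q,\qquad S_n=\sum_{i\le n}\log h(X_i).
\]
On $\Z$, replace $\log h(X_i)$ by $\int_{X_i}^{X_i+1}\log h$. In both cases $S_n$ is a random walk with bounded increments and drift $\mu$ under $Q$.

\begin{lemma}\label{lem:track}
For each plan there is a $Q$-integrable random variable $Z\ge0$ such that, almost surely,
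\[
\log W_n(\theta)\ge S_n-Z
\]
for all $n$ and all $\theta$ for which the plan is admissible. If $m=0$, one can take $Z=\log2$. If $m\ge1$, then
\begin{multline}\label{eq:cost}
\Exp_QZ\le C\sum_{l=1}^m\Big\{1+\log\frac1{\pi(g_l)}+\log v(I_l)+\log\|h\|_\infty\\
+\log\Big(1+\frac1{mQ(I_l)}\Big)+\kl\big(Q(\cdot\mid I_l)\,\|\,\mathrm{unif}_{I_l}\big)\Big\}.
\end{multline}
\end{lemma}
\begin{proof}
Work first on $\R$, with $m\ge1$. Let $\sigma_l$ be the time of the second visit to $I_l$ and put $t_l=\lceil\sigma_l/m\rceil$. Then $\Exp t_l\le1+2/(mQ(I_l))$. Given the data, the gambler draws exactly the bets of the plan with these $t_l$, in some order, with probability
\[
w=2^{-m-1}\,m!\,\prod_{l=1}^m\frac{\pi(g_l)\,\kappa_{mt_l}(I_l)}{2t_l(t_l+1)} .
\]
She then misses only the $V=\sum_l\#\{i\le mt_l:X_i\in I_l\}$ observations that arrive before the relevant bet is opened. So we may take $Z=\log(1/w)+V\log\|h\|_\infty$. Here $\Exp V\le\sum_l(2+mQ(I_l))\le3m$, and $\kappa_N\ge\kappa_0/2$ shows that $Z$ is integrable.

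For \eqref{eq:cost}, let $Y,Y'$ be the first two observations in $I_l$. They are independent with law $Q(\cdot\mid I_l)$, and
\[
\kappa_{mt_l}(I_l)\ge\frac{|Y-Y'|}{8mt_l\,v(I_l)^3|I_l|}.
\]
The $m$ factors $1/m$ are absorbed by $m!\ge(m/e)^m$. Since $\int_0^1|x-y|^{-1/2}\d x\le3$ for all $y$, the Donsker--Varadhan inequality gives
\[
\tfrac12\Exp\log\frac{|I_l|}{|Y-Y'|}\le\kl\big(Q(\cdot\mid I_l)\,\|\,\mathrm{unif}_{I_l}\big)+\log3 .
\]
Jensen's inequality for $\Exp\log t_l$ now yields \eqref{eq:cost}. On $\Z$, apply this argument to $X_i+U_i$, condition on $(X_i)_{i\ge1}$, and use concavity of the logarithm.
\end{proof}

\section{Minimax growth and rejection time against $k$-modal alternatives}\label{sec:main}

\subsection{Finite-sample bounds for $W_n(\theta)$}

\begin{definition}\label{def:class}
Fix $\gamma\in(0,1]$ and $K\ge2$. A law is \emph{$k$-modal} if its domain splits into at most $k$ intervals on each of which its mass function or density is unimodal. Let $\cQ_\theta(k)$ be the set of $k$-modal laws $Q\notin\cN_\theta$ with $\Exp_Q(E^*)^\gamma\le K$.
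\end{definition}

The moment condition concerns $E^*$ and not $X$. Densities may vanish or be unbounded, and $X$ need not have any finite moment. The process $W_n(\theta)$ does not use $k$, $\gamma$ or $K$.

The main technical step is to find a plan that is both accurate and cheap.

\begin{proposition}\label{prop:approx}
Let $Q\in\cQ_\theta(k)$, and let $\cB$ be a family of its blocks with $D=\sum_{B\in\cB}D_B>0$. Put $L=\log(e+1/D)$, and let $n$ be a real number with $nD\ge kL$. There is a plan, each of whose bets lies in a block of $\cB$ and has the same side, such that
\[
n(D-\mu)\le CR,\qquad\Exp_QZ+\log\|h\|_\infty\le CR,\qquad\text{where }R=(kL)^{2/3}(nD)^{1/3}.
\]
\end{proposition}

The proof is in Appendix~\ref{pf:approx}. It refines the partition geometrically near the $O(k)$ points where $E^*$ changes direction, and shows that only $O(L)$ scales around each point are expensive.

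\begin{theorem}[Finite-sample growth and rejection time]\label{thm:main}
Let $Q\in\cQ_\theta(k)$ on $\Z$ or $\R$, and put $\Delta=\Delta_\theta(Q)$ and $L=\log(e+1/\Delta)$. For every $n$,
\begin{equation}\label{eq:growth}
\Exp_Q\log W_n(\theta)\ge n\Delta-\log2-C\min\{n\Delta,\ (kL)^{2/3}(n\Delta)^{1/3}\}.
\end{equation}
For every $\alpha\in(0,1)$, the test $\tau=\inf\{n:W_n(\theta)\ge1/\alpha\}$ has level $\alpha$ for $\cN_\theta$. With $b=\log(1/\alpha)$, it satisfies
\begin{equation}\label{eq:time}
\Delta\,\Exp_Q\tau\le b+C(kL)^{2/3}b^{1/3}+CkL .
\end{equation}
\end{theorem}
\begin{proof}
If $n\Delta<kL$, then \eqref{eq:growth} follows from $W_n(\theta)\ge1/2$. Otherwise apply Proposition~\ref{prop:approx} to all blocks. Lemma~\ref{lem:track} gives $\Exp\log W_n(\theta)\ge n\mu-\Exp Z\ge n\Delta-CR$.

The level follows from Ville's inequality. For \eqref{eq:time}, apply the proposition with $n\Delta=x:=\max\{b,C_1kL\}$. For a large enough constant $C_1$ we have $1-\mu/\Delta\le CR/x\le1/2$. For $i<\tau$, Lemma~\ref{lem:track} gives $S_i\le b+Z$. Hence $S_{\tau\wedge i}\le b+Z+\log\|h\|_\infty$ for all $i$. Wald's identity and monotone convergence give $\mu\,\Exp\tau\le b+CR$. Since $b\le x$ and $R\le x$,
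\[
\Delta\,\Exp\tau\le(b+CR)(1+2CR/x)\le b+C'R .
\]
Finally, $R=(kL)^{2/3}x^{1/3}\le(kL)^{2/3}b^{1/3}+CkL$.
\end{proof}

For the two-step example in the introduction, the expected rejection time is $O(a^{-2}(b+\log(e/a)))$, uniformly in $N$.

\subsection{Matching lower bounds}

The next theorem applies to all e-values and tests that are valid for i.i.d.\ monotone observations. They need not be supermartingales, and they may be tuned to $n$, $k$, $\alpha$ and the signal strength $\delta$. By translation, it also applies to every $\cN_\theta$.

\begin{theorem}[Minimax optimality]\label{thm:lower}
There are absolute constants $c,\delta_0>0$ such that the following holds on both $\Z$ and $\R$. Let $k\ge1$, $0<\delta\le\delta_0$, $L=\log(e+1/\delta)$ and $\rho(x)=\min\{x,(kL)^{2/3}x^{1/3}\}$. Let $\cQ$ consist of the laws in $\cQ_0(k)$ that are supported on $[0,\infty)$ and satisfy $\delta/3\le\Delta_0(Q)\le2\delta$.
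\begin{enumerate}
\item[(i)] Every $n$-observation e-value $M$ for monotonicity satisfies
\[
\sup_{Q\in\cQ}\{n\Delta_0(Q)-\Exp_Q\log M\}\ge c\rho(n\delta).
\]
\item[(ii)] Every sequential test $\tau$ of monotonicity with level $\alpha\le1/20$ satisfies
\[
\sup_{Q\in\cQ}\Delta_0(Q)\,\Exp_Q\tau\ge b+c\rho(b).
\]
\item[(iii)] If also $2\le k\le\delta^{-1/2}$, the supremum in (ii) is at least $b+c(kL)^{2/3}b^{1/3}+ckL$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. The hard alternatives for (i) and (ii) consist of $k$ increasing staircases, each spreading its divergence evenly over about $L$ scales.

\section{Some extensions to arbitrary alternatives and unknown modes}\label{sec:ext}

\subsection{Optimal growth for $\cN_\Theta$ against $\cN_\Theta^c$}

Let $\Theta$ be a nonempty closed set of modes, possibly all of $\Z$ or $\R$. Put $\cN_\Theta=\bigcup_{\theta\in\Theta}\cN_\theta$ and $W_n(\Theta)=\inf_{\theta\in\Theta}W_n(\theta)$. An infimum of a jointly Borel function is universally measurable, and we complete the filtration accordingly. Under each null law, $W_n(\Theta)$ is dominated by a test supermartingale. It is therefore an e-process for $\cN_\Theta$.

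\begin{theorem}[Optimal growth under every alternative]\label{thm:all}
For every law $Q$ on $\Z$ or $\R$,
\[
\lim_{n\to\infty}\frac{\log W_n(\Theta)}n=\inf_{P\in\cN_\Theta}\kl(Q\|P)\in[0,\infty]\qquad Q\text{-almost surely}.
\]
The limit is positive whenever $Q\notin\cN_\Theta$.
\end{theorem}

We prove this in Appendix~\ref{pf:all}. For an unrestricted mode, \citet{wang} obtain a power-one test on $\Z$ without an exponentially growing e-process, and they leave the real line open. Theorem~\ref{thm:all} covers both cases.

\subsection{Mode estimator and rejection time with unknown mode}

\citet[Section 2.3]{wang} ask whether their set-valued mode estimator settles on the true mode set without being intersected with a bounded set. Their process tends to $1$ as $|\theta|\to\infty$, so it never excludes all distant modes. With $W_n$ in its place, the estimator does settle.

\begin{corollary}
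For any $Q$ on $\Z$, almost surely $\{\theta:W_n(\theta)\le n^2\}=\{\theta:Q\in\cN_\theta\}$ for all large $n$.
\end{corollary}
\begin{proof}
There are finitely many true modes, and $\sup_nW_n(\theta)<\infty$ almost surely for each of them. Apply Theorem~\ref{thm:all} to the set of all other integers.
\end{proof}

The finite-sample bound also carries over, up to a constant factor.

\begin{corollary}
Let $\tau^*$ be the first $n$ such that $\max_{i\le n}W_i(\theta)\ge1/\alpha$ for every $\theta$. Then $\tau^*$ has level $\alpha$ for unimodality with unrestricted mode. Suppose $Q\in\cQ_{\theta_0}(k)$ for some $\theta_0$, and its right blocks and its left blocks each contribute at least $d>0$ to $\Delta_{\theta_0}(Q)$. Then
\[
\Exp_Q\tau^*\le C\,\frac{b+k\log(e+1/d)}d .
\]
\end{corollary}
\begin{proof}
Ville's inequality at a true mode gives the level. A plan on the right blocks is admissible for all $\theta\le\theta_0$, and one $Z$ in Lemma~\ref{lem:track} serves all these $\theta$. So the proof of \eqref{eq:time}, with $\cB$ the right blocks, applies to $\tau_1=\inf\{n:\inf_{\theta\le\theta_0}W_n(\theta)\ge1/\alpha\}$. Since $(kL)^{2/3}b^{1/3}\le b+kL$, it gives the stated bound for $\Exp\tau_1$. The left blocks do the same for the analogous time $\tau_2$ for $\theta\ge\theta_0$. Finally, $\tau^*\le\tau_1+\tau_2$.
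\end{proof}

\section{Technical discussions}\label{sec:misc}

\subsection{On the moment condition}

Theorem~\ref{thm:main} fails if the moment condition is dropped. Let
\[
Q=(1-\varepsilon)\,\mathrm{unif}_{(0,1)}+\varepsilon\,\mathrm{unif}_{(1-e^{-1/\varepsilon},\,1)} .
\]
This law is unimodal, its monotone projection is $\mathrm{unif}_{(0,1)}$, and $\Delta_0(Q)\to1$ as $\varepsilon\to0$. It is also within $\varepsilon$ of the null in total variation. Hence every level-$\alpha$ test has $Q(\tau\le n)\le\alpha+n\varepsilon$, and $\Exp_Q\tau\to\infty$.

\subsection{On what remains open}

The process $W_n$ is an infinite mixture, and we do not give an efficient algorithm for it. Our bounds match in order, not in their constants. We show that the term $kL$ in \eqref{eq:time} is necessary for $b<kL$ only when $2\le k\le\delta^{-1/2}$. We also do not determine the second-order term when the mode is unknown.

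\section{Summary}

One supermartingale tests monotonicity or $\theta$-unimodality at the optimal growth rate under every alternative. Against $k$-modal alternatives satisfying a moment condition, the cost of not knowing the alternative while collecting $x\ge kL$ units of log-evidence is of order $(kL)^{2/3}x^{1/3}$. This cost does not depend on support or scale, and no procedure improves its worst-case order.

\appendix
\section{Omitted proofs}\label{sec:pf}

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{pf:blocks}

On $\R$, let the distribution function $F_P$ be the least concave majorant of $F_Q$ on $[\theta,\infty)$ and its greatest convex minorant on $(-\infty,\theta)$. The blocks are the components of $\{F_P\ne F_Q\}$. On each of them $F_P$ is affine. Its slope is positive, since a flat piece touching the monotone function $F_Q$ at its ends would coincide with it. Hence the blocks are bounded. Off the blocks the two densities agree almost everywhere. This gives (a)--(c).

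On $\Z$, we apply this construction to the smoothed law with a mode $\theta'\in[\theta,\theta+1]$. The resulting density can jump only at integers and at $\theta'$. Its values immediately to the right and left of $\theta'$ are $s_+(\theta')$ and $s_-(\theta')$, where
\[
s_+(t)=\sup_{y\in\Z,\,y>t}\frac{Q((t,y))}{y-t},\qquad s_-(t)=\sup_{y\in\Z,\,y<t}\frac{Q((y,t))}{t-y}.
\]
The function $s_+$ is continuous on $[\theta,\theta+1)$, and $s_-$ is continuous on $(\theta,\theta+1]$. If they agree at a point of $(\theta,\theta+1)$, take that point as $\theta'$. If $s_+>s_-$ throughout, take $\theta'=\theta$, and note that
\[
s_-(\theta)\le\liminf_{t\downarrow\theta}s_-(t)\le s_+(\theta).
\]
In the remaining case take $\theta'=\theta+1$, symmetrically. In each case the density is constant on unit cells and is largest on $(\theta,\theta+1)$. So $P$ is an integer law in $\cN_\theta$, and (a)--(c) hold.

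By (a)--(c), $E^*$ is a product of admissible bets on disjoint intervals, hence an e-value. Therefore $\kl(Q\|P')\ge\Exp_Q\log E^*=\kl(Q\|P)$ for all $P'\in\cN_\theta$. Jensen's inequality and (b) give $D_B\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{pf:approx}

Write $E=E^*$. The density of $Q$ is monotone between at most $2k-1$ \emph{cut points}. Together with the mode used in Appendix~\ref{pf:blocks}, they divide the line into at most $2k+1$ pieces. Consider a piece to the right of the mode. If $F_Q$ is concave there, the piece contains no block. If $F_Q$ is convex there, then $F_P-F_Q$ is concave and the piece meets at most one block. The left side is symmetric. Every block lies in a piece or contains a cut point, so there are at most $4k$ blocks.

Let $\Psi(x)=1+x+x\log^+x$ and $\beta=\gamma/(2+2\gamma)$. We have $\Psi(x)\le C(1+x^{1+\gamma/2})$ and $\int E^{1+\gamma}\d P\le K$. H\"older's inequality gives
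\begin{equation}\label{eq:ui}
\int_A\Psi(E)\d P\le C\,P(A)^\beta\quad\text{for all Borel sets }A .
\end{equation}
Set $J=\lceil\beta^{-1}\log_2(2+n/k)\rceil$ and $H=2^J$, so that $n/H\le nH^{-\beta}\le k$. Then
\begin{equation}\label{eq:small}
P(A)\le6/H\quad\Longrightarrow\quad n\int_A\Psi(E)\d P\le Ck .
\end{equation}
Since $nD\ge kL$ and $L\ge1$, we also have
\begin{equation}\label{eq:kJ}
kJ\le Ck\{L+\log(2+nD/k)\}\le CR .
\end{equation}

\emph{Step 1: intervals.} For $B\in\cB$, choose $s$ with $|B|/(4H^2)<2^s\le|B|/(2H^2)$. Let $I$ be the largest open subinterval of $B$ with endpoints in $2^s\Z$. Then
\[
P(B\setminus I)\le P(B)/H^2,\qquad v(I)\le4H^2 .
\]
Keep $I$ only if $Q(I)\ge1/(kH)$. Sums over $I$ below run over the $m\le4k$ kept intervals. A discarded interval has $P(I\cap\{E>1\})\le Q(I)<1/(kH)$. So the uncovered part of the blocks in $\cB$ meets $\{E>1\}$ in a set of $P$-measure at most $5/H$. By \eqref{eq:small},
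\[
n\Big(D-\sum_I\int_I\log E\d Q\Big)\le Ck .
\]
Put $\varphi(x,y)=x\log(x/y)-x+y$. For any shapes $g\le H$ on the kept intervals, Lemma~\ref{lem:one} now gives
\begin{equation}\label{eq:loss}
n(D-\mu)\le Ck+n\sum_I\int_I\varphi(E,g)\d P .
\end{equation}

\emph{Step 2: partitions.} Rescale a kept interval $I$ to $(0,1)$, so that $P$ becomes $P(I)$ times Lebesgue measure. Let $\Sigma_I$ consist of $0$, $1$ and the cut points in $I$. Write $s_I=\#\Sigma_I$ and $d_I=\lceil\log_2s_I\rceil$. Note that $\sum_Is_I\le10k$.

Call a dyadic interval $T$ \emph{bad} if $\operatorname{dist}(T,\Sigma_I)<2|T|$, and \emph{good} otherwise. There are at most $5s_I$ bad intervals at each depth. Starting from $[0,1)$, halve every bad interval of depth less than $d_I+J$. The bad leaves then have total length at most $5/H$. Define the \emph{level} of a leaf as $(\text{depth}-d_I)^+\in\{0,\dots,J\}$. Each level contains at most $10s_I$ leaves, hence at most $Ck$ over all $I$.

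Let $u=\sqrt E-1$. For a good leaf $T$, let $3T$ be the concentric interval three times as long. The function $u$ is monotone on $3T$, so $|u|\ge\sup_T|u|$ on one of the two outer thirds. Thus
\begin{equation}\label{eq:sup}
P(I)\,|T|\sup_Tu^2\le V_T:=\int_{3T}u^2\d P .
\end{equation}
The parent of $T$ is bad, so $|T|\le\operatorname{dist}(x,\Sigma_I)\le7|T|$ for $x\in3T$. For given $x$ this allows at most three lengths $|T|$. Hence almost every $x$ lies in at most nine of the sets $3T$. The sets $3T$ of level $j$ cover at most a fraction $30\cdot2^{-j}$ of each $I$. Using $(\sqrt x-1)^2\le\varphi(x,1)$ for the first bound and \eqref{eq:ui} for the second, we get
\[
\sum_{T\text{ good}}V_T\le9D,\qquad\sum_{T\text{ good, level }j}V_T\le C2^{-\beta j},
\]
where the sums run over all $I$. Let $j_0=\lceil L/(\beta\log2)\rceil$, so that $2^{-\beta j_0}\le D$. Apply H\"older's inequality jointly to the levels below $j_0$, and separately to each later level:
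\begin{equation}\label{eq:third}
\sum_{T\text{ good}}V_T^{1/3}\le C(kj_0)^{2/3}D^{1/3}+Ck^{2/3}\sum_{j\ge j_0}2^{-\beta j/3}\le C(kL)^{2/3}D^{1/3}.
\end{equation}

\emph{Step 3: shapes.} For each $I$, use this partition, the integer $J$, and the power of two $\nu=2^{z_I}\in[nP(I),2nP(I))$. On bad leaves take $r_T=1$ and $\psi_T=0$, so that $g=1$. On good leaves take $r_T=\max\{1,\lceil(2nV_T)^{1/3}\rceil\}$. By \eqref{eq:kJ} and \eqref{eq:third},
\begin{equation}\label{eq:sumr}
\sum_I\sum_Tr_T\le CkJ+CR\le C'R .
\end{equation}
By \eqref{eq:sup}, $\sup_T|u|\le r_T^{3/2}(\nu|T|)^{-1/2}$ on a good leaf. So \eqref{eq:net} supplies $\psi_T$ with $u_T\ge u$ and
\[
n\int_T(u_T-u)^2\d P\le nP(I)\,r_T/\nu\le r_T .
\]

For $0\le t\le1$ we have $\varphi(t^2,1)=\int_t^1(-4s\log s)\d s\le2(1-t)^2$. By homogeneity, $\varphi(x,y)\le2(\sqrt y-\sqrt x)^2$ for $x\le y$. At points of a good leaf where $E\le H$, clipping gives $0\le\sqrt g-\sqrt E\le u_T-u+H^{-1/2}$. Hence, at those points,
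\[
\varphi(E,g)\le4(u_T-u)^2+4/H .
\]
At all other points, either $g=1$ or $g=H<E$, so $\varphi(E,g)\le\Psi(E)$. These points have $P$-measure at most $5/H+P(E>H)\le6/H$. Combining \eqref{eq:small}, \eqref{eq:loss} and \eqref{eq:sumr} gives $n(D-\mu)\le CR$.

\emph{Step 4: cost.} The case $m=0$ is immediate. For $m\ge1$ we bound the terms of \eqref{eq:cost}. First, $\|h\|_\infty\le H^2$ and $v(I)\le4H^2$. Next,
\[
\sum_I\log\Big(1+\frac1{mQ(I)}\Big)\le m\log H+m\log(1+k/m)\le CkJ .
\]
Jensen's inequality gives $D\le\gamma^{-1}\log K$, so $n/k\ge c$. Also $P(I)\ge P(B)/2\ge1/(2kH)$ and $n\le kH$. Thus $c/H\le2^{z_I}\le2HkP(I)$, and $|z_I|\le C(J+kP(I))$. By \eqref{eq:code}, \eqref{eq:kJ} and \eqref{eq:sumr}, the terms $\log(1/\pi(g))$ sum to at most $CR$.

Finally, put $K_I=\int_IE^\gamma\d Q$, so that $\sum_IK_I\le K$. Jensen's inequality and $Q(I)\ge1/(kH)$ give
\[
\kl\big(Q(\cdot\mid I)\,\|\,\mathrm{unif}_I\big)\le\frac1\gamma\log\frac{K_I}{Q(I)}+\log\frac{P(I)}{Q(I)}\le C\{J+kK_I+kP(I)\}.
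\]
These terms sum to at most $CkJ$. By \eqref{eq:kJ}, $\Exp Z+\log\|h\|_\infty\le CR$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We work on $\Z$. Replacing each point by a unit interval gives the proof on $\R$. All constants here are absolute, and $\asymp$ denotes equality up to such constants.

\emph{Step 1: staircases.} Fix $n\ge1$. Let $\Lambda=\lfloor\frac14\log_2(1/\delta)\rfloor\asymp L$ and $r=\lceil(C_2n\delta/(kL))^{1/3}\rceil$, where the constant $C_2$ is chosen in Step 2. For each sign, each $1\le j\le\Lambda$ and each $1\le i\le r$, form a \emph{cell} of $2\cdot4^{\Lambda-j}$ consecutive points. Assign to it the \emph{range}
\[
\pm a2^j\,[\,1+(i-1)/r,\ 1+i/r\,],
\]
with $a>0$ chosen below. The ranges have disjoint interiors. Arrange the cells in increasing order of range to form a period, and place $k$ periods side by side starting at $0$. Let $P$ be uniform on their union. There are $2k\Lambda r$ cells, and a cell of index $j$ has $P$-mass $\asymp4^{-j}/(kr)$.

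Let $\omega$ assign a bit $\omega_A$ to each cell $A$. If $\omega_A=0$, let $\xi_\omega$ equal the midpoint of the range on $A$. If $\omega_A=1$, let it equal the lower endpoint on the left half of $A$ and the upper endpoint on the right half. On each period, $\xi_\omega$ is nondecreasing and has mean zero.

Choose $a$ so that $\int\xi_0^2\d P=\delta$ for the all-zero $\omega$. Then $a^2\asymp\delta/\Lambda$, and $\delta\le\int\xi_\omega^2\d P\le2\delta$ for every $\omega$. Also $|\xi_\omega|\le a2^{\Lambda+1}\le C\delta^{1/4}\le1/2$ if $\delta_0$ is small.

Put $\mathrm dQ_\omega=(1+\xi_\omega)\d P$. This law is $k$-modal, its least concave majorant is $P$, and $E^*=1+\xi_\omega\le3/2$. For $|x|\le1/2$ we have $x^2/3\le(1+x)\log(1+x)-x\le x^2$. Hence $\Delta_0(Q_\omega)=\kl(Q_\omega\|P)\in[\delta/3,2\delta]$, and $Q_\omega\in\cQ$.

The mass $w_A=Q_\omega(A)\asymp4^{-j}/(kr)$ does not depend on $\omega$. Given $A$, its right half has probability $1/2+\omega_At_A$, where $t_A\asymp a2^j/r$. Thus
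\begin{equation}\label{eq:iota}
w_At_A^2\asymp\frac\delta{kLr^3},\qquad\sum_Aw_At_A^2\asymp\frac\delta{r^2}.
\end{equation}

\emph{Step 2: information.} Draw $\omega$ uniformly, and let $\bar Q$ be the resulting law of the data sequence. Write $\cF_i=\sigma(X_1,\dots,X_i)$, and write $\mathsf I$ for mutual information. Let $\tau$ be a stopping time with finite mean under every $Q_\omega$. Wald's identity gives $\kl(Q_\omega^\infty|_{\cF_\tau}\|P^\infty|_{\cF_\tau})=\Delta_0(Q_\omega)\Exp_{Q_\omega}\tau$. Averaging over $\omega$,
\begin{equation}\label{eq:decomp}
\Exp_\omega\big[\Delta_0(Q_\omega)\,\Exp_{Q_\omega}\tau\big]=\mathsf I(\omega;\cF_\tau)+\kl\big(\bar Q|_{\cF_\tau}\,\|\,P^\infty|_{\cF_\tau}\big).
\end{equation}
We claim that
\begin{equation}\label{eq:info}
\bar Q(\tau\ge n)\ge1/2\quad\Longrightarrow\quad\mathsf I(\omega;\cF_\tau)\ge c\rho(n\delta).
\end{equation}

Let $p_{A,i}$ be the posterior probability of $\omega_A=1$ given $\cF_i$. Changing $\omega_A$ from $0$ to $1$ gives a one-observation divergence of at most $4w_At_A^2$. By Pinsker's inequality and independence of the bits, for $i\le n$,
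\[
\Exp(p_{A,i}-\tfrac12)^2\le\tfrac12\mathsf I(\omega_A;\cF_i)\le\tfrac12\mathsf I(\omega_A;\cF_i\mid\omega_{-A})\le nw_At_A^2\le\tfrac1{16}.
\]
The last step holds by \eqref{eq:iota} once $C_2$ is large enough. Hence $\Exp[\mathbf 1_{\{\tau>i\}}p_{A,i}(1-p_{A,i})]\ge\frac18-\frac1{16}$ for $i<n$.

The next observation carries information on $\omega$ only through the half of its cell in which it falls. The chain rule and Pinsker's inequality therefore give
\[
\mathsf I(\omega;\cF_\tau)\ge\sum_{i=0}^{n-1}\sum_A2w_At_A^2\,\Exp\big[\mathbf 1_{\{\tau>i\}}p_{A,i}(1-p_{A,i})\big]\ge\frac{cn\delta}{r^2}\ge c'\rho(n\delta).
\]
This proves \eqref{eq:info}.

\emph{Step 3: parts (i) and (ii).} For (i), take $\tau\equiv n$. The Donsker--Varadhan inequality bounds $\Exp_{\bar Q}\log M$ by the last term in \eqref{eq:decomp}. So \eqref{eq:info} gives the claim.

For (ii), take $n=\lfloor b/(8\delta)\rfloor\ge b/(16\delta)$. We may assume that $\tau$ has finite mean under every $Q_\omega$. Data processing gives
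\[
b\,\bar Q(\tau\le n)-\log2\le\kl(\bar Q|_{\cF_n}\|P^n)\le2n\delta\le b/4 .
\]
Since $b\ge4\log2$, we get $\bar Q(\tau\le n)\le1/2$, so \eqref{eq:info} applies. The event $\{\tau<\infty\}$ has probability $1$ under $\bar Q$ and at most $\alpha$ under $P^\infty$. So the last term of \eqref{eq:decomp} is at least $b$. Since $\rho(n\delta)\ge\rho(b)/16$, part (ii) follows.

\emph{Step 4: part (iii).} Now let $P$ be uniform on $k-1$ periods, each made of $d$ consecutive pairs of points. In each period choose one pair, independently and uniformly. Set $\xi_\omega=(-\frac12,\frac12)$ on the chosen pairs and $\xi_\omega=0$ elsewhere. Then $Q_\omega=(1+\xi_\omega)P$ is $k$-modal with projection $P$, and $\Delta_0(Q_\omega)=c_0/d$, where $c_0=\frac34\log\frac32-\frac14\log2>0$. Take $d=\lceil c_0/\delta\rceil$, so that $Q_\omega\in\cQ$.

Let $n=\lfloor(k-1)d\log d\rfloor$. Two independent choices $\omega,\omega'$ agree in $Y\sim\mathrm{Bin}(k-1,1/d)$ periods, and $\int\xi_\omega\xi_{\omega'}\d P=Y/(4d(k-1))$. For the corresponding mixture $\bar Q$,
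\[
\Exp_{P^n}\Big(\frac{\mathrm d\bar Q|_{\cF_n}}{\mathrm dP^n}\Big)^2=\Exp\Big(1+\frac Y{4d(k-1)}\Big)^n\le\Exp\,d^{Y/4}\le\exp(kd^{-3/4})\le e,
\]
because $k\le\delta^{-1/2}$ and $\delta_0$ is small. By Cauchy--Schwarz, $\bar Q(\tau\le n)\le\sqrt{e\alpha}\le1/2$. Hence some $\omega$ has $\Delta_0(Q_\omega)\Exp_{Q_\omega}\tau\ge c_1kL$.

This proves (iii) when $b\le c_1kL/2$. For larger $b$ we have $\rho(b)\ge c\{(kL)^{2/3}b^{1/3}+kL\}$, and (iii) follows from (ii). \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{pf:all}

We first establish two facts. Throughout, bets on intervals of $Q$-measure zero are dropped.
\begin{enumerate}
\item[(A)] If $x<\Delta_\theta(Q)$, some plan with $\mu>x$ is admissible for all modes in a neighborhood of $\theta$. On $\Z$ the neighborhood is $\{\theta\}$.
\item[(B)] For every $x<\infty$, some plan with $\mu>x$ is admissible for all sufficiently negative modes. The same holds for sufficiently positive modes.
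\end{enumerate}

Suppose first that Lemma~\ref{lem:blocks} applies. Choose finitely many blocks with $\sum D_B>x$. On each, let $g$ be $E^*$ clipped to $[1/H,H]$. In Lemma~\ref{lem:one}, let $I$ exhaust $B$ through grid intervals whose closures lie in $B$, and then let $H\to\infty$. By Fatou's lemma, the lower bound has limit inferior at least $D_B$. For fixed $I$ and $H$, we can replace $g$ by a step shape with the same bounds that is arbitrarily close in $L_1(P+Q)$. This proves (A) in this case.

For the other cases, consider a right bet on $I=(a,a')$ with step shape $1+H\mathbf 1_G$, where $H|G|\le\operatorname{dist}(a,G)$. Every average of this shape over an interval $(a,t)$ is at most $2$. So $\hat g\le2$ and
\begin{equation}\label{eq:spike}
\mu\ge Q(G)\log H-\log2 .
\end{equation}
If $Q$ has a singular part off $\theta$, there is a compact Lebesgue-null set $A\not\ni\theta$ with $Q(A)>0$. By symmetry we may assume $A\subset(\theta,\infty)$. Fix a grid interval $I\supset A$ with $a>\theta$. For any integer $H$, cover $A$ by a union $G$ of sufficiently fine cells. Then \eqref{eq:spike} makes $\mu$ arbitrarily large, which completes (A).

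For (B), fix a bounded interval $G$ with integer endpoints and $Q(G)\ge1/2$. Take $H$ large, and then take $I\supset G$ with integer endpoints and $a$ sufficiently negative. This bet satisfies \eqref{eq:spike} and is admissible for all $\theta\le a$. Positive modes are symmetric.

Now let $x<\inf_{\theta\in\Theta}\Delta_\theta(Q)$. By (A), (B) and compactness, there are finitely many plans with $\mu>x$ such that each $\theta\in\Theta$ admits one of them. Lemma~\ref{lem:track} and the strong law give $\liminf n^{-1}\log W_n(\Theta)>x$ almost surely.

If $Q\notin\cN_\Theta$, then $\Delta_\theta(Q)>0$ for each $\theta\in\Theta$, by Pinsker's inequality and because $\cN_\theta$ is closed in total variation. The same covering argument with $x=0$ shows that the limit inferior is positive.

Conversely, let $\theta\in\Theta$ and $P'\in\cN_\theta$ with $\kl(Q\|P')<\infty$. The ratio $W_n(\theta)/\prod_{i\le n}\frac{\mathrm dQ}{\mathrm dP'}(X_i)$ has $Q$-expectation at most one. By Markov's inequality and the Borel--Cantelli lemma, it is eventually at most $n^2$. The strong law then gives $\limsup n^{-1}\log W_n(\Theta)\le\kl(Q\|P')$. Taking a minimizing sequence of such $P'$ completes the proof. \qed

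\end{document}
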